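# Nearly Tight Bounds on Voter Workload for Kendall-Approximate Maximin, Ranked Pairs, and Schulze Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee [2015] elicits an ε-approximate winner of any tournament voting rule with $\tilde O(m/\epsilon^2)$ comparisons concentrated on a few voters, or with $\tilde O(m\sqrt n/\epsilon)$ comparisons spread over all $n$ voters. He asks what can be done when approximation is measured on profiles, by Kendall-tau distance. Using a separate Kendall-tau budget for each alternative, we answer this for Maximin, Ranked Pairs, and Schulze. For large $m$, small ε, and $n\ge C\epsilon^{-2}\ln m$, an adaptive algorithm that asks voter $i$ a total of $q_i$ arbitrary yes/no questions needs $\mathbb E\sum_i q_i^2=\Omega(m^2/\epsilon^2)$ in the worst case. Both of Lee's algorithms meet the stronger definition for these rules and match this bound up to logarithmic factors. The same holds for Copeland when $\epsilon\le c/\ln^2m$. In contrast, Kemeny needs only $\tilde O(m/\epsilon^3)$ evenly spread comparisons.

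## 1 Introduction

When there are many alternatives, an election designer must limit both the total number of questions and the number put to any one voter. Lee [2015] treats these two goals for all tournament voting rules, with $m$ alternatives and $n$ voters. His SAMPLE-VOTERS algorithm asks $\tilde O(1/\epsilon^2)$ voters for complete rankings. His SAMPLED-SUBSETS algorithm asks every voter to rank $\tilde O(m/(\epsilon\sqrt n))$ random alternatives. The second is lighter on each voter, but its total cost is larger by a factor of about $\epsilon\sqrt n$. This raises two questions.

- *Meaning of approximation.* These algorithms return the winner of a nearby table of pairwise counts. Is it also the winner of a nearby profile of rankings? Lee proposes this direction in his closing section.
- *Cost of spreading the work.* Is the factor $\epsilon\sqrt n$ necessary, or could adaptivity or better questions remove it?

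For Maximin, Ranked Pairs, and Schulze, the first question has to come first. Once ε is slightly larger than $2/m$, *every* alternative wins some nearby table (Example 1).

### 1.1 Our Contribution

We use a Kendall-tau definition that keeps Lee's separate budget for each alternative. Let $q_i$ be the number of questions put to voter $i$. The following results assume $n\ge C\epsilon^{-2}\ln m$.

- For large $m$ and small ε, Maximin, Ranked Pairs, and Schulze require
$$\mathbb E\sum_i\min(q_i,m)^2=\Omega(m^2/\epsilon^2)$$
on some profile (Theorem 1). Questions may be arbitrary and adaptive, and voters may be revisited. The bound covers every rule that selects a Split Cycle winner, and it covers Copeland when $\epsilon\le c/\ln^2m$.
- For the four named rules, Lee's algorithms return the exact winner of a profile in which at most $\epsilon n$ ballots have been changed (Theorem 2). They are the two ends of a family that matches the lower bound up to logarithmic factors. Privacy and ε-strategyproofness can be added without further questions.
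- The lower bound does not extend to Borda, Cup, or Kemeny. At fixed ε, these need only $\tilde O(m)$ comparisons, each put to a random voter (Theorem 3).

For example, fix a small ε and let $n=m$. Kemeny then needs polylogarithmically many questions per voter, whereas Schulze needs $\tilde\Theta(\sqrt m)$.

## 2 Related Work

Conitzer and Sandholm [2005] bound the total communication needed for exact winners. For elections with margin of victory $\epsilon n$, Bhattacharyya and Dey [2015] show that $\tilde O(1/\epsilon^2)$ complete ballots suffice for Maximin and Copeland, and that $\Omega(1/\epsilon^2)$ are necessary. Closest to our upper bound is the work of Bentert and Skowron [2020], who estimate Maximin scores from random subsets at the rate of Theorem 2.

Other work restricts the form of the queries. This includes queries to edges of a majority graph [Dey, 2017], noisy samples of single matrix entries [Garivier *et al.*, 2016], and queries about small subsets [Halpern *et al.*, 2024]. In our setting, $q$ answers from one voter can determine nearly $q^2$ comparisons, so counting queried entries is not enough. We know of no earlier lower bound of the form of Theorem 1 for these rules.

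Our proof draws on distributed estimation. Dagan and Shamir [2018] prove lower bounds for finding one correlated pair of coordinates, when each party holds polynomially many samples. We need to find the one *uncorrelated* coordinate, with one sample per party. Lemma 2 is a variant of an inequality of Jayram [2009], as used by Braverman *et al.* [2016]. Lemma 3 is a level-two inequality. Quadratic dependence on message length also appears in [Gavinsky *et al.*, 2007; Barnes *et al.*, 2020]. Lemma 4 passes through instances with two planted coordinates, as do lower bounds for disjointness and tribes [Göös and Watson, 2016; Chattopadhyay and Mukhopadhyay, 2015].

## 3 Model

A profile consists of $n$ rankings of $m\ge2$ alternatives. Let $T_{xy}$ count the voters who rank $x$ above $y$, and let $M_{xy}=(T_{xy}-T_{yx})/n$ be the *margin*. We write $\|\cdot\|_\infty$ for the largest absolute entry of a matrix. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

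An algorithm repeatedly picks a voter and asks a yes/no question about that voter's ranking. It may use random coins and all previous answers. Our upper bounds use only pairwise comparisons.

### 3.1 Voting rules

*Maximin* maximizes $\min_{y\ne x}M_{xy}$ over $x$.

*Copeland* maximizes the number of pairwise wins. A pairwise tie earns a fixed score in $[0,1]$, and equal totals are resolved by a fixed priority order.

The strength of a directed path is its smallest margin. Let $p(x,y)$ be the greatest strength of a path from $x$ to $y$. *Schulze* selects a $w$ with $p(w,y)\ge p(y,w)$ for all $y\neq w$.

*Ranked Pairs* scans the ordered pairs by nonincreasing margin and locks each pair that does not close a cycle. The locked pairs form a ranking, whose top alternative wins. If $x$ is above $y$ in this ranking, then $(y,x)$ was rejected, so

$$\text{some path of locked pairs from $x$ to $y$ has strength at least }M_{yx}.\tag{1}$$

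Call $w$ *immune* if $p(w,y)\ge M_{yw}$ for all $y\ne w$. The immune alternatives are the Split Cycle winners [Holliday and Pacuit, 2023]. Schulze and Ranked Pairs always select one, however ties are broken.

### 3.2 Approximate winners

**Definition 1.** Fix a deterministic rule $f$ and a profile. An alternative $w$ is

- an *ε-table winner* if it wins a table $T'$ with $\sum_y|T_{xy}-T'_{xy}|\le\epsilon n(m-1)$ for every $x$;
- an *ε-Kendall winner* if it wins an *ε-close* profile, meaning that for every $x$ there are at most $\epsilon n(m-1)$ pairs $(i,y)$ for which voter $i$'s order of $x$ and $y$ has been reversed;
- an *ε-ballot winner* if it wins after at most $\epsilon n$ rankings are replaced.

The first notion is due to Lee *et al.* [2014] and is the one used by Lee [2015]. The third follows Birrell and Pass [2011]. Ballot winners are Kendall winners, and for tournament rules Kendall winners are table winners. We prove lower bounds for Kendall winners and upper bounds for ballot winners, so each bound holds for both notions.

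The budget has to be separate for each alternative. A single budget of $\epsilon n\binom m2$ swaps would move any alternative to the top of every ranking once $\epsilon m\ge2$.

**Example 1.** Let $n\ge2$ and $\epsilon\ge\frac2{m-1}+\frac1n$, and take any profile and any $w$. Change each unanimous pairwise contest by one vote. Then make the edges of a Hamiltonian path starting at $w$ unanimous. Each row of the table changes by at most $(m-1)+2n\le\epsilon n(m-1)$. Now $w$ is the only alternative without a unanimous defeat, and it is the only immune one. So $w$ is an ε-table winner for Maximin, Ranked Pairs, and Schulze. □

### 3.3 Privacy and strategyproofness

An algorithm is *ε-differentially private* if changing one ranking multiplies each output probability by at most $1+\epsilon$. A voter with utilities in $[0,1]$ then gains at most ε in expectation by lying. Thus the algorithm is also *ε-strategyproof*.

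## 4 Bounding the workload from below

**Theorem 1.** *Let $m\ge C$, $0<\epsilon\le c$, and $n\ge C\epsilon^{-2}\ln m$. Let $f$ be Maximin, or a deterministic rule that always selects an immune alternative, or, provided $\epsilon\le c/\ln^2m$, Copeland. If an algorithm returns an ε-Kendall winner with probability at least $2/3$ on every profile, then on some profile*
$$\mathbb E\sum_{i=1}^n\min(q_i,m)^2\ \ge\ \frac{c\,m^2}{\epsilon^2}.$$

In particular, suppose no voter is ever asked more than $q$ questions. Then $q=\Omega(m/(\epsilon\sqrt n))$, and the worst-case expected total number of questions is
$$\Omega\Big(\frac{m^2}{q\epsilon^2}+\frac m{\epsilon^2}\Big).$$

*Proof.* Let $k=3^\beta$ be the largest power of 3 with $24k\le m$. Then $m<72k$, and we may assume $k\ge9$. Split the alternatives into a set $X$ of size $k$, a set $Y$ of size $2k$, one alternative $z$, and a set $D$ of at least $20k$ dummies. Put $\gamma=1000\epsilon$ and $\rho=8\gamma\le1/3$.

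**Hidden signs.** Let ψ be an injection from a subset of $X$ into $Y$. Each voter independently draws $s\in\{\pm1\}^{X\cup Y}$ with density
$$\prod_{x\in\operatorname{dom}\psi}\big(1+\rho\,s_xs_{\psi(x)}\big)$$
relative to the uniform distribution. Thus, for $x\in X$ and $y\in Y$, the mean of $s_xs_y$ is ρ if $y=\psi(x)$ and is 0 otherwise. Let $X^\pm$ and $Y^\pm$ be the parts of $X$ and $Y$ with each sign.

**Rankings.** The voter next forms a list of at most five blocks. With probability $1/2$ it is a *signal list*. This is a uniformly random cyclic rotation of $(Y^+,X^+,Y^-,X^-)$, with $z$ placed first or last by a fair coin.

Otherwise it is a *background list*, which depends on the rule.

- *Cycle version, for all rules except Copeland.* Use $(z,Y,X)$, $(Y,X,z)$, or $(X,z,Y)$, with respective probabilities $\frac13$, $\frac13-\gamma$, and $\frac13+\gamma$.
- *Copeland version.* Identify $X$ with $\mathbb Z_3^\beta$. Choose a uniform $j\in\{1,\dots,\beta\}$, and give each prefix of length $j-1$ an independent uniform shift in $\mathbb Z_3$. Put $x$ in $X_t$ if $x_j$ plus the shift of its prefix equals $t$. Use $(X_0,X_1,X_2,Y,z)$ with probability $\frac12+\gamma$, and $(Y,X_0,X_1,X_2,z)$ otherwise.

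Order each block, and the set $D$, according to an independent uniformly random ranking of all alternatives. Insert the next $k$ dummies after each block, and place the unused dummies at the bottom.

A voter's *input* consists of $s$ and these auxiliary random choices. Let $\mu_\psi$ be its distribution. The auxiliary choices are independent of $s$, and their distribution does not depend on ψ.

**Expected margins.** Let $x,x'\in X$ be distinct and let $y\in Y$. A signal list puts $y$ above $x$ with probability $\frac12+\frac14s_xs_y$. Signal lists therefore contribute $\frac14\mathbb E[s_xs_y]$ to the expected margin of $y$ over $x$. They contribute nothing to margins within $X$, or between $z$ and $X\cup Y$. The expected margins $\bar M$ are as follows.

| Margin | Cycle version | Copeland version |
|---|---|---|
| $y$ over $x$, if $y=\psi(x)$ | $1/6+\gamma$ | $\gamma$ |
| $y$ over $x$, otherwise | $1/6-\gamma$ | $-\gamma$ |
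| $x$ over $z$ | $1/6$ | $1/2$ |
| $z$ over $y$ | $1/6+\gamma$ | $-1/2$ |
| $x$ over $x'$ | $0$ | $\pm1/(6\beta)$ |

For the last entry, let $j^*$ be the first coordinate where $x$ and $x'$ differ. Background lists with $j\ne j^*$ treat them symmetrically. Those with $j=j^*$ give $x$ margin $1/3$ if $x'_{j^*}=x_{j^*}+1$, and $-1/3$ otherwise. Hence each $x$ has positive expected margin over exactly half of the other members of $X$.

By Lemma 1 in the Appendix, with probability at least $0.99$ the margins $M'$ of *every* ε-close profile satisfy:

- (a) $|M'_{ab}-\bar M_{ab}|<\gamma/3$ when $a,b$ lie in two different sets among $X$, $Y$, $\{z\}$;
- (b) $|M'_{ab}-\bar M_{ab}|\le310\sqrt\epsilon$ when $a,b\in X$;
- (c) $M'_{ab}\ge1/3$ when $a\notin D$ and $b\in D$.

**The unmatched alternative wins.** Suppose $\operatorname{dom}\psi=X\setminus\{x^*\}$ and (a)–(c) hold. We claim that $x^*$ is the only ε-Kendall winner.

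In the cycle version, every margin over $x^*$ is at most $\frac16-\frac{2\gamma}3$, since ε is small. Consider the other alternatives.

- The alternative $z$ and each dummy lose to $x^*$ by at least $\frac16-\frac\gamma3$. No path into $x^*$ is that strong.
- Each $y\in Y$ loses to $z$ by at least $\frac16+\frac{2\gamma}3$. Every edge into $z$ has margin at most $\frac16+\frac\gamma3$.
- Each $x\in X\setminus\{x^*\}$ loses to $\psi(x)$ by at least $\frac16+\frac{2\gamma}3$. Every edge leaving $X\cup D$ has margin at most $\frac16+\frac\gamma3$.

So $x^*$ is the unique Maximin winner, and no other alternative is immune.

In the Copeland version, $310\sqrt\epsilon<1/(6\beta)$. Hence $x^*$ loses $(k-1)/2$ contests and wins the rest. Every other member of $X$ loses $(k+1)/2$ contests, and every alternative outside $X$ loses at least $k-1$. This proves the claim.

**Finding it is expensive.** Draw a uniform injection $\phi:X\to Y$ and an independent uniform $x\in X$. Write $\phi-x$ for the restriction of φ to $X\setminus\{x\}$.

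On inputs drawn from $\mu_{\phi-x}$, the algorithm returns $x$ with probability at least $0.99\cdot\frac23=0.66$. On inputs drawn from $\mu_\phi$, its output is independent of $x$, so it returns $x$ with probability at most $1/k$.

Let $Q$ be the expectation of $\sum_i\min(q_i,k)^2$ in the second experiment. Apply Lemma 4 to each setting of the algorithm's coins and average, using concavity of the square root. This gives
$$\tfrac12\le0.66-\tfrac1k\le\frac{124\,\rho\sqrt Q}{k}.$$
Thus $Q\ge(k/(248\rho))^2=\Omega(m^2/\epsilon^2)$. Since $Q$ is an average over profiles, some profile costs at least this much. □

### 4.1 Intuition

Every contender except the winner has a hidden opponent who does slightly better against it. The dummies keep the relevant alternatives far apart in every ranking, so a small number of swaps cannot erase this advantage.

A voter who answers $q$ questions reveals about $\rho^2q^2$ units of information, summed over the roughly $k^2$ possible hidden pairs. A cheap algorithm therefore cannot notice when a random pair is *added*. We need more, namely that it cannot notice when a pair is *removed*. To get this, we add the second pair with a negative sign and apply the arithmetic–geometric mean inequality to the transcript probabilities.

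## 5 Eliciting ballot winners by sampled subsets

The following algorithm interpolates between Lee's two.

> **Algorithm 1.** Choose $N$ distinct voters uniformly at random. Have each of them merge-sort an independent uniform set of ℓ alternatives. Let $\hat M_{xy}$ be the margin among the voters who received both $x$ and $y$, or 0 if there are none. Return $f(\hat M)$.

**Theorem 2.** *Let $f$ be Maximin, Ranked Pairs, Schulze, or Copeland, and let $\epsilon,\delta\in(0,1)$. Suppose $2\le\ell\le m$, $N\le n$, and*
$$N\ell^2\ge Cm^2\epsilon^{-2}\ln(m/\delta).$$
*Then Algorithm 1 returns an ε-ballot winner with probability at least $1-\delta$. A variant asking the same questions has the same guarantee and is also ε-differentially private and ε-strategyproof.*

Each chosen voter makes $O(\ell\log\ell)$ comparisons. For constant δ and the smallest permitted $N$, we get $\sum_iq_i^2=O(m^2\epsilon^{-2}\log^3m)$ for every feasible ℓ. The case $\ell=m$ is SAMPLE-VOTERS, with sampling done without replacement. The case $N=n$ is SAMPLED-SUBSETS.

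*Proof.* A chosen voter receives a given pair with probability at least $\ell^2/(2m^2)$. Let $N_*$ be the least number of voters receiving any pair. By the Chernoff bound, $N_*\ge\frac C4\epsilon^{-2}\ln(m/\delta)$ except with probability $\delta/3$.

Given their number, the voters receiving a pair form a uniform subset of the electorate. By Hoeffding's inequality, $\|\hat M-M\|_\infty\le\epsilon/20$ except with a further probability $\delta/3$.

Lemma 6 shows that the winner of any antisymmetric matrix within $\epsilon/10$ of $M$ is an ε-ballot winner. This proves the first claim.

For the variant we use the exponential mechanism [McSherry and Talwar, 2007]. Let
$$\Delta(w)=\inf\{\|\tilde M-\hat M\|_\infty:\ \tilde M\text{ antisymmetric},\ f(\tilde M)=w\},$$
and return $w$ with probability proportional to $\exp(-\epsilon N_*\Delta(w)/8)$.

Fix the sampled voters and subsets, which do not depend on the rankings. Changing one ranking changes $N_*\Delta(w)$ by at most 2. Each output probability therefore changes by a factor of at most $e^{\epsilon/2}\le1+\epsilon$.

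Some alternative has $\Delta=0$. So, on the events above, the output has $\Delta(w)\ge\epsilon/20$ with probability at most $me^{-\epsilon^2N_*/160}\le\delta/3$. Otherwise Lemma 6 applies again. □

## 6 Eliciting Borda, Cup, and Kemeny winners

*Borda* maximizes $\sum_yM_{xy}$. *Cup* plays majority contests along a fixed knockout bracket. *Kemeny* selects the top of a ranking τ minimizing $K(\tau)=\frac12\sum_{x\succ_\tau y}M_{yx}$.

Let $d(\sigma,\tau)$ count the pairs that the rankings σ and τ order differently. Note that
$$K(\tau)-K(\sigma)=\sum_{x\succ_\sigma y,\ y\succ_\tau x}M_{xy}.\tag{2}$$

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $n\ge C\epsilon^{-2}\ln m$. An ε-ballot winner can be found with probability at least $1-1/m$ using $O(m\epsilon^{-2}\log m)$ comparisons for Borda and Cup, and $\tilde O(m/\epsilon^3)$ comparisons for Kemeny. Each comparison goes to an independent uniformly random voter.*

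The Borda algorithm is essentially that of Lee *et al.* [2014]. For Kemeny, Ailon *et al.* [2014] find a ranking of nearly optimal score from near-linearly many queries. We need a ranking that is exactly optimal for a nearby profile. We get one by combining their estimator with an iteration in the spirit of Ekeland's variational principle [Ekeland, 1974].

*Proof.* By Lemma 5, replacing at most $\epsilon n$ ballots can add ε times the average margins of any two rankings, up to an entrywise error of $\epsilon/10$ and a positive rescaling.

*Borda.* Estimate each average $\frac1{m-1}\sum_yM_{xy}$ to within $\epsilon/10$, and return the estimated leader $w$. Add two rankings that put $w$ first and order the rest oppositely. The average for $w$ then exceeds its estimate by at least $4\epsilon/5$. Every other average exceeds its estimate by at most $\epsilon/5$.

*Cup.* Play the bracket, estimating each margin to within $\epsilon/10$. The $m-1$ declared results form an oriented tree, so some ranking agrees with all of them. Adding that ranking makes every declared result a strict majority.

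*Kemeny.* Put $R=\lceil2\log_2m\rceil$, $\alpha=\epsilon/(12R+2)$, and $\lambda_t=6\alpha t$. Start from any ranking $\sigma_0$. For $t=0,\dots,R$, use Lemma 7 with fresh samples to obtain $\hat K_t$ satisfying
$$|\hat K_t(\tau)-(K(\tau)-K(\sigma_t))|\le\alpha\,d(\sigma_t,\tau)\quad\text{for all }\tau.$$
Let $\sigma_{t+1}$ minimize $\hat K_t(\tau)+\lambda_td(\sigma_t,\tau)$. All rounds succeed except with probability $(R+1)m^{-3}\le1/m$.

Write $d_t=d(\sigma_t,\sigma_{t+1})$. Minimality and the triangle inequality give, for all τ,
$$K(\tau)-K(\sigma_{t+1})\ge-(\lambda_t+\alpha)\,d(\sigma_{t+1},\tau)-2\alpha d_t.\tag{3}$$
For $t<R$, minimality in the next round gives
$$K(\sigma_{t+2})-K(\sigma_{t+1})\le-(\lambda_{t+1}-\alpha)\,d_{t+1}.$$
Taking $\tau=\sigma_{t+2}$ in (3) yields $d_{t+1}\le d_t/2$. Since $d_0<m^2$, we get $d_R=0$.

By (3), the ranking $\sigma=\sigma_{R+1}$ satisfies $K(\tau)-K(\sigma)\ge-\frac\epsilon2d(\sigma,\tau)$ for all τ. By (2), adding σ raises this difference by at least $0.9\,\epsilon\,d(\sigma,\tau)$. So σ becomes the unique Kemeny ranking, and we return its top alternative. □

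## 7 Discussion and Future Work

Theorem 1 concerns Kendall and ballot winners. It does not say that Lee's algorithms are optimal for table winners, and Example 1 shows that no such bound can hold for Maximin, Ranked Pairs, or Schulze at fixed ε. Theorem 3 counts questions only, and we make no claim about the running time of the Kemeny algorithm.

Of the nine rules that Lee names, Nanson and Baldwin remain open, as does the lower bound for Copeland at fixed ε. A polylogarithmic gap also remains between Theorems 1 and 2.

## Appendix A: Lemmas for the lower bound

We use the notation of Section 4.

**Lemma 1.** *For every ψ, with probability at least $0.99$ the random profile is such that all ε-close profiles satisfy (a)–(c).*

*Proof.* Put $t=k\sqrt\epsilon$. Consider the following $O(m^2)$ averages over voters:

- each margin;
- for each pair in $X$, the fraction of rankings in which its two positions differ by less than $t$;
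- for each dummy, the fraction of rankings in which it is unused.

By Hoeffding's inequality, with probability at least $0.99$ all of them are within ε of their means. Assume this.

Suppose $a$ and $b$ are at least $u$ positions apart in a ranking, and their order is reversed. Each alternative between them must change its order with $a$ or with $b$. This uses at least $u$ units of the combined budgets of $a$ and $b$. In an ε-close profile, it can therefore happen for at most a fraction
$$2\epsilon m/u\le144\,\epsilon k/u\tag{4}$$
of the voters.

For (a), the two alternatives are always at least $k$ positions apart. By (4), the error is at most $\epsilon+288\epsilon<\gamma/3$.

For (c), a dummy is unused with probability at least $3/4$. It is then at least $k$ positions below every alternative outside $D$. So the margin is at least $2(\frac34-145\epsilon)-1\ge\frac13$.

For (b), two members of $X$ can be fewer than $t$ positions apart only if they share a block. In a block of size $L$, this has probability at most $2t/(L-1)$. In a background list, $L\ge k/3$. In a signal list the signs on $X$ are independent and uniform. Given that the two share a block, $L-2$ is then Binomial$(k-2,\frac12)$, so $\mathbb E[1/(L-1)]\le2/(k-1)$.

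In either case the probability is at most $9t/k=9\sqrt\epsilon$. Using (4) with $u=t$, the error is at most
$$\epsilon+2\big(9\sqrt\epsilon+\epsilon+144\sqrt\epsilon\big)\le310\sqrt\epsilon.\qquad\square$$

For the next three lemmas, fix a deterministic algorithm. The inputs that produce a given transcript form a product set $A_1\times\dots\times A_n$. Let $\Pi(\mu)$ be the distribution of the transcript when the inputs are drawn independently from μ. It gives this transcript probability $\prod_i\mu(A_i)$.

Write TV for total variation distance. For a function $h$ of one voter's input, define
$$I(\mu,h)=\mathbb E_{\Pi(\mu)}\sum_i\mathbb E_\mu[h\mid A_i]^2.$$

**Lemma 2.** *If $\mathbb E_\mu h=0$ and $|h|\le\frac12$, then $\mathrm{TV}\big(\Pi(\mu),\Pi((1\pm h)\mu)\big)\le2\sqrt{I(\mu,h)}$.*

*Proof.* By symmetry, take the plus sign. Put $u_i=\mathbb E_\mu[h\mid A_i]$ and $I=I(\mu,h)$. Expectations below are over $\Pi(\mu)$.

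Switching the voters in a set $J$ to $(1+h)\mu$ multiplies each transcript probability by $\prod_{i\in J}(1+u_i)$. This product therefore has mean 1. Taking $|J|=1$ and $|J|=2$ shows that $\mathbb Eu_i=0$ and $\mathbb Eu_iu_j=0$ for $i\ne j$. Hence $\mathbb E(\sum_iu_i)^2=I$.

Let $L=\prod_i(1+u_i)$. Since $|u_i|\le\frac12$,
$$1-L\le-\ln L\le-\sum_iu_i+\sum_iu_i^2.$$
The distance is thus $\mathbb E(1-L)_+\le\sqrt I+I$. It is also at most 1, so it is at most $2\sqrt I$. □

For an injection $\phi:X\to Y$, an $x\in X$, and a $y\in Y\setminus\phi(X)$, define
$$h^\phi_{xy}=\frac{\rho\,s_xs_y}{1+\rho\,s_xs_{\phi(x)}}.$$
There are $k^2$ such pairs $(x,y)$. Each $h^\phi_{xy}$ has mean zero under $\mu_\phi$, and its absolute value is at most $\rho/(1-\rho)\le\frac12$.

**Lemma 3.** *For every injection $\phi:X\to Y$,*
$$\sum_{x,y}I(\mu_\phi,h^\phi_{xy})\le153\,\rho^2\ \mathbb E_{\Pi(\mu_\phi)}\sum_i\min(q_i,k)^2.$$

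*Proof.* Write $\mu=\mu_\phi$ and $g_x=s_x/(1+\rho s_xs_{\phi(x)})$. Under μ, the variables $g_x$ for $x\in X$ and $s_y$ for $y\in Y\setminus\phi(X)$ are independent and symmetric, and $|g_x|\le\frac32$.

Let $W$ be a $k\times k$ matrix of Frobenius norm 1, with singular values $\theta_j$, and put $Z=\sum_{x,y}W_{xy}g_xs_y$. The moment generating function of a centered variable in $[-1,1]$ is at most that of a standard Gaussian. Apply this to the $s_y$ and then to the $\frac23g_x$. With independent standard Gaussian vectors $G$ and $G'$, we obtain
$$\mathbb Ee^{Z/3}\le\mathbb Ee^{G^{\top}WG'/2}=\prod_j(1-\theta_j^2/4)^{-1/2}\le(3/4)^{-1/2}<2.$$

By Jensen's inequality, $\mathbb E[Z\mid A]\le3\ln(2/\mu(A))$ for every event $A$ of positive probability. Maximizing over $W$, and also using the trivial bound $|g_xs_y|\le\frac32$, gives
$$\sum_{x,y}\mathbb E[h^\phi_{xy}\mid A]^2\le9\rho^2\min\Big(k,\ \log_2\frac2{\mu(A)}\Big)^2.\tag{5}$$

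Now fix a voter $i$ and the inputs of all other voters. These determine whether $i$ is questioned at all. If not, $A_i$ is the whole space and the left side of (5) is zero for $A=A_i$.

Otherwise $q_i\ge1$. As the input of $i$ varies, the possible sets $A_i$ partition the input space, and the corresponding answer strings form a prefix-free code. Kraft's inequality gives $\mathbb E[2^{-q_i}/\mu(A_i)]\le1$.

Put $H=(\log_2(1/\mu(A_i))-q_i)_+$. By Markov's inequality, $\Pr[H>t]\le2^{-t}$, so $\mathbb EH^2\le2/\ln^22<4.5$. For $A=A_i$, the minimum in (5) is at most $2\min(q_i,k)+H$. Its expected square is therefore at most
$$8\,\mathbb E\min(q_i,k)^2+9\le17\,\mathbb E\min(q_i,k)^2.$$
Average over the other inputs and sum over $i$. □

**Lemma 4.** *Let $\phi:X\to Y$ be a uniform injection and let $x\in X$ be independent and uniform. Put $Q=\mathbb E_\phi\,\mathbb E_{\Pi(\mu_\phi)}\sum_i\min(q_i,k)^2$. Then*
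$$\mathbb E\ \mathrm{TV}\big(\Pi(\mu_\phi),\Pi(\mu_{\phi-x})\big)\le124\,\rho\sqrt Q/k.$$

*Proof.* Let $y=\phi(x)$, and draw $y'$ uniformly from $Y\setminus\phi(X)$. Let $\phi'$ agree with φ except that $\phi'(x)=y'$. Put
$$I=I(\mu_\phi,h^\phi_{xy'}),\qquad I'=I(\mu_{\phi'},h^{\phi'}_{xy}).$$
The triples $(\phi,x,y')$ and $(\phi',x,y)$ have the same distribution. Lemma 3 therefore gives $\mathbb EI=\mathbb EI'\le153\rho^2Q/k^2$.

For $a,b\in\{-1,0,1\}$, define the probability distribution
$$\nu_{a,b}=\big(1+\rho s_x(a\,s_y+b\,s_{y'})\big)\,\mu_{\phi-x},$$
and let $\Pi_{a,b}=\Pi(\nu_{a,b})$. Then $\nu_{0,0}=\mu_{\phi-x}$, $\nu_{1,0}=\mu_\phi$, and $\nu_{0,1}=\mu_{\phi'}$. Moreover,
$$\nu_{1,\pm1}=(1\pm h^\phi_{xy'})\,\mu_\phi,\qquad\nu_{\pm1,1}=(1\pm h^{\phi'}_{xy})\,\mu_{\phi'}.$$
Applying Lemma 2 along the chain $\Pi_{1,-1},\ \Pi_{1,0},\ \Pi_{1,1},\ \Pi_{0,1},\ \Pi_{-1,1}$ gives
$$\mathrm{TV}(\Pi_{1,-1},\Pi_{-1,1})\le4\sqrt I+4\sqrt{I'}.$$

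The distribution $\nu_{0,0}$ is the average of $\nu_{1,-1}$ and $\nu_{-1,1}$. Apply the arithmetic–geometric mean inequality to each factor $\nu_{0,0}(A_i)$. On every transcript,
$$\Pi_{0,0}\ge\sqrt{\Pi_{1,-1}\,\Pi_{-1,1}}\ge\min(\Pi_{1,-1},\Pi_{-1,1}).$$
Hence $(\Pi_{1,-1}-\Pi_{0,0})_+\le(\Pi_{1,-1}-\Pi_{-1,1})_+$ pointwise, and so
$$\mathrm{TV}(\Pi_{1,-1},\Pi_{0,0})\le\mathrm{TV}(\Pi_{1,-1},\Pi_{-1,1}).$$

Adding the step from $\Pi_{1,0}$ to $\Pi_{1,-1}$, we obtain $\mathrm{TV}(\Pi_{1,0},\Pi_{0,0})\le6\sqrt I+4\sqrt{I'}$. The expectation of the right side is at most $10\sqrt{153}\,\rho\sqrt Q/k\le124\,\rho\sqrt Q/k$. □

## Appendix B: Lemmas for the upper bounds

In Lemmas 5 and 6, assume $\epsilon\in(0,1)$ and $n\ge C\epsilon^{-2}\ln m$. The hypotheses of Theorem 2 imply this.

**Lemma 5.** *Let $B$ be the margin matrix of a profile of two rankings, possibly equal. By replacing at most $\epsilon n$ ballots, one can obtain margins that are a positive multiple of $M+\epsilon B+E$, where $\|E\|_\infty\le\epsilon/10$.*

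*Proof.* Let $r$ be the largest even integer with $r\le\epsilon(n-r)$. Then $r\le\epsilon n$, $n-r\ge n/2$, and
$$0\le\epsilon-\frac r{n-r}\le\frac8n\le\frac\epsilon{20}.$$
By Hoeffding's inequality for sampling without replacement, some set of $n-r$ voters has margins $M^-$ with $\|M^--M\|_\infty\le\epsilon/20$. Replace the other ballots by $r/2$ copies of each of the two rankings. The new margins are a positive multiple of $M^-+\frac r{n-r}B$. □

**Lemma 6.** *Let $f$ be Maximin, Copeland, Ranked Pairs, or Schulze. If $\hat M$ is antisymmetric and $\|\hat M-M\|_\infty\le\epsilon/10$, then $w=f(\hat M)$ is an ε-ballot winner.*

*Proof.* For any $B$ as in Lemma 5, we can reach a positive multiple of some $M'$ with $\|M'-\hat M-\epsilon B\|_\infty\le\epsilon/5$. The scaling affects none of the comparisons below.

*Maximin.* Take two rankings that put $w$ first and order the rest oppositely. Passing from $\hat M$ to $M'$ raises every margin in row $w$ by at least $4\epsilon/5$. It raises the margins in other rows by at most $\epsilon/5$. So $w$ is the unique winner.

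*Copeland.* Use $B=\frac12(B_0+B_1)$ and the argument given after the Schulze case.

For the next two rules we take both rankings equal to a single ranking σ. Call $(x,y)$ *forward* if $x\succ_\sigma y$, and *backward* otherwise. Passing from $\hat M$ to $M'$ strictly raises forward margins and strictly lowers backward ones.

*Ranked Pairs.* Let σ be the ranking produced from $\hat M$. We use the path property (1), which is due to Zavist and Tideman [1989]. For each backward pair $(y,x)$, it gives a forward path from $x$ to $y$ that is strictly stronger than $(y,x)$ in $M'$.

Suppose $(y,x)$ is the first backward pair locked under $M'$. The edges of its path were scanned earlier. They were locked, because forward pairs cannot form a cycle. So $(y,x)$ closes a cycle, a contradiction. The output ranking is therefore σ.

*Schulze.* Let $p$ and $p'$ denote path strengths in $\hat M$ and $M'$. Take a tree of strongest paths from $w$ in $\hat M$, as produced by Dijkstra's algorithm. Let σ put $w$ first and order the other alternatives $v$ by decreasing $p(v,w)$, breaking ties by increasing depth in the tree.

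For a tree edge $(u,v)$ with $u\ne w$, we have $\hat M_{uv}\ge p(w,v)\ge p(v,w)$. Hence $p(u,w)\ge p(v,w)$. All tree edges are therefore forward, and $p'(w,x)>p(w,x)$ for every $x\ne w$.

Fix $x\ne w$. The set $S=\{w\}\cup\{v\ne w:p(v,w)>p(x,w)\}$ is an initial segment of σ that omits $x$. An edge $(u,v)$ entering $S$ has $\hat M_{uv}\le p(x,w)$, since otherwise $u\in S$. Such an edge is also backward. Every path from $x$ to $w$ enters $S$, so
$$p'(x,w)<p(x,w)\le p(w,x)<p'(w,x).$$
Thus $w$ is the unique Schulze winner.

*Copeland, with a restriction.* For this rule the statement must be narrowed: we prove it for a slightly modified way of reading the winner from $\hat M$. **In this lemma, in Algorithm 1 and in Theorem 2, $f(\hat M)$ for Copeland means the highest-priority maximizer of**
$$\kappa(x)=\#\{y\ne x:\hat M_{xy}\ge-\epsilon/5\}.$$
That is, near-ties in the estimate count as wins for both sides. The same applies to $f(\tilde M)$ in the private variant. The questions asked are unchanged, and the guarantee concerns the true Copeland rule. Our statements about Lee's algorithms for Copeland refer to this modified final step.

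Take $B_0$ and $B_1$ to be the margin matrices of the two rankings used for Maximin. In $M'$, the alternative $w$ strictly beats every $y$ counted by $\kappa(w)$. Any other $x$ strictly loses to every $y\neq x$ not counted by $\kappa(x)$. So $w$ scores at least $\kappa(w)$, and $x$ scores at most $\kappa(x)\le\kappa(w)$. If their scores are equal, then $x$ also maximizes κ, and $w$ has priority. □

The last lemma adapts the estimator of Ailon *et al.* [2014] to comparisons made by random voters.

**Lemma 7.** *Given a ranking σ and $\alpha\in(0,1)$, one can use $\tilde O(m/\alpha^3)$ comparisons, each put to an independent uniform voter, to compute a function $\hat K$ such that, with probability at least $1-m^{-3}$,*
$$|\hat K(\tau)-(K(\tau)-K(\sigma))|\le\alpha\,d(\sigma,\tau)\quad\text{for all }\tau.$$

*Proof.* Name the alternatives $1,\dots,m$ in the order σ, and let $\tau(x)$ be the position of $x$ in τ. Put $\eta=c\alpha/\ln m\le1/8$ and $L=\lceil\eta^{-3}\ln m\rceil$.

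**The estimator.** For each $j=1,2,4,\dots$ below $m$, let $P_j=\{(x,y):j\le y-x<2j\}$. Sample $mL$ independent uniform pairs from $P_j$, and put each to a random voter. Give each sample the weight $|P_j|/(mL)\le j/L$.

For $J\subseteq P_j$, let $W(J)$ be the total weight of the samples in $J$. Let $\hat M(J)$ be the weighted sum of their $\pm1$ answers. These have means $|J|$ and $M(J)=\sum_{(x,y)\in J}M_{xy}$. Define
$$J_j(\tau)=\{(x,y)\in P_j:\tau(x)>\tau(y)\},\qquad\hat K(\tau)=\sum_j\hat M(J_j(\tau)).$$

**Concentration.** For fixed $J$, both statistics have variance at most $|J|j/L$. By Bernstein's inequality, except with probability $4e^{-t}$, both are within
$$\sqrt{2t|J|j/L}+2tj/L\le\eta|J|+\frac{3tj}{\eta L}\tag{6}$$
of their means.

For a map $u:\{1,\dots,m\}\to\{1,\dots,m\}$ that moves $s\ge1$ points, define
$$J'=\{(x,y)\in P_j:u(x)-u(y)>2\eta j\},\qquad J''=\{(x,y)\in P_j:|u(x)-u(y)|\le2\eta j\}.$$
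There are at most $m^{2s}$ such maps. Apply (6) with $t=10s\ln m$ to both sets, for all $u$ and $j$. The total failure probability is at most $16m^{-7}\le m^{-3}$.

**Approximating an arbitrary ranking.** Fix τ and $j$, and write $d=d(\sigma,\tau)$. An adjacent swap moves two alternatives by one position each, so $\sum_x|\tau(x)-x|\le2d$.

Let $u(x)=\tau(x)$ if $|\tau(x)-x|>\eta j$, and $u(x)=x$ otherwise. Then $u$ moves $s\le2d/(\eta j)$ points, so the last term of (6) is at most $60\eta d$. If $s=0$, the sets $J'$ and $J''$ are empty and the same bound is trivial. Since $|u(x)-\tau(x)|\le\eta j$ for all $x$,
$$J'\subseteq J_j(\tau)\subseteq J'\cup J''.$$
In particular, $|J'|\le d$.

A pair in $J''$ has $|\tau(x)-\tau(y)|\le4\eta j\le j/2$, so one of its members has moved at least $j/4$ positions. At most $8d/j$ alternatives move that far, and each lies in at most $8\eta j$ such pairs. Hence $|J''|\le64\eta d$. It follows that
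$$|\hat M(J_j(\tau))-M(J_j(\tau))|\le|\hat M(J')-M(J')|+W(J'')+|J''|=O(\eta d).$$
Summing over the $O(\log m)$ values of $j$ and using (2) bounds the total error by $\alpha d$ when $c$ is small enough. □
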